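\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem*{hoeffding}{Hoeffding's Inequality}
\newtheorem*{plackett}{Plackett's Formula}
\newcommand{\Zn}{Z^{(n)}}
\newcommand{\Yn}{Y^{(n)}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\LARGE An Elementary Proof of Posterior Consistency\\ in Gaussian Copula Models for Mixed Data
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The extended rank likelihood permits Bayesian inference on a Gaussian copula without a model for the margins. Murray, Dunson, Carin and Lucas stated that the resulting posterior is strongly consistent at almost every correlation matrix. Their argument combines Doob's theorem with the existence of a consistent rank-measurable estimator. However, when there are ties this posterior is not the conditional distribution to which Doob's theorem applies. We give a short, direct proof that needs neither martingales nor an estimator. It compares quadrant counts in two latent samples, and it handles ties by the binomial theorem. The proof covers all nondegenerate margins and allows singular correlation matrices. It also gives exponentially fast convergence and, with a few more lines, consistency at every positive definite matrix in the support of the prior.
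\end{abstract}

\section{Introduction}

Gaussian copulas are a standard way to describe dependence among measurements of different types, such as binary indicators, counts and continuous scores. The observations $y_i=(y_{i1},\dots,y_{ip})$ are generated as
\begin{equation}
z_1,z_2,\dots\overset{iid}{\sim}N(0,C),\qquad y_{ij}=F_j^{-1}(\Phi(z_{ij})),\label{eq:model}
\end{equation}
where $C$ is a correlation matrix, $\Phi$ is the standard normal cdf, and $F_j^{-1}(u)=\inf\{y:F_j(y)\ge u\}$ is the quantile function of the $j$th margin. The extended rank likelihood of \citet{hoff} removes the unknown $F_j$ from the problem by retaining only the order constraints that the data place on the latent $z_{ij}$.

\citet[Theorem 1]{murray} stated strong posterior consistency under this likelihood for mixed margins. Following \citet{gu}, who treated a univariate problem with continuous data, they argued from the theorem of \citet{doob}. \citet{fk} adapted that argument to missing data. With ties, however, the extended rank likelihood is not the probability of the observed ranks, as \citet{fg} and \citet{hb} have recently stressed. Feldman and Gu, working with a different family of copulas, accordingly reserve Doob's theorem for continuous margins. For tied data they assume that the normalized log likelihood converges uniformly to a limit with a unique maximum at the truth. Hoff and Basu prove asymptotic efficiency in regression with a binary response, using an integral representation of the likelihood. We know of no earlier complete proof of the theorem of Murray et al.\ for tied data.

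Our proof works with the posterior of the pair formed by the correlation matrix and the latent sample. Call a pair typical if a few quadrant frequencies of the sample are close to their probabilities under the matrix. If the true pair is typical, then every typical pair that respects the observed ordering has nearly the true correlation matrix. Atypical pairs have exponentially small prior probability, and a count of tie patterns shows that their posterior probability is also exponentially small.

Section 2 defines the posterior, compares our argument with the existing one and states the results. Section 3 discusses their scope. The proofs are in the appendices.

\section{The extended rank likelihood}

Let $\mathcal C$ be the set of positive semidefinite $p\times p$ correlation matrices and let $\Pi$ be a prior on $\mathcal C$. Write $P_C$ for probability under \eqref{eq:model}, and $P$ for the joint law in which $C$ is first drawn from $\Pi$. Collect the first $n$ latent and observed vectors as the rows of $\Zn$ and $\Yn$. For an $n\times p$ matrix $y$ put
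\[
D(y)=\{z\in\mathbb R^{n\times p}:\ y_{ij}<y_{hj}\Rightarrow z_{ij}<z_{hj}\ \text{ for all } i,h,j\}.
\]
After observing $\Yn=y$, the extended rank likelihood is $P_C(\Zn\in D(y))$ and the posterior is
\begin{equation}
\Pi_n(\mathcal A)=\frac{\int_{\mathcal A}P_C(\Zn\in D(y))\,\Pi(dC)}{\int_{\mathcal C}P_C(\Zn\in D(y))\,\Pi(dC)}.\label{eq:post}
\end{equation}
This is the distribution that \citet{murray} write as $\Pi(C\in\mathcal A\mid \Zn\in D(\Yn))$.

Let $R_n$ be the rank matrix, whose $(i,j)$ entry is $\#\{h\le n:y_{hj}\le y_{ij}\}$. Then $D(\Yn)=D(R_n)$. Since each $F_j^{-1}\circ\Phi$ is nondecreasing,
\begin{equation}
\{R_n=r\}\subseteq\{\Zn\in D(r)\}\quad\text{for every rank matrix } r.\label{eq:incl}
\end{equation}

\subsection{Relationship to existing proofs}

\citet{murray} recover the variables $F_j(y_{ij})$ as limits of normalized ranks. They then assert that these variables follow a regular parametric family admitting a consistent estimator, and apply Doob's theorem to the $\sigma$-fields generated by the ranks. The conclusion of that argument concerns $P(C\in\cdot\mid R_n)$.

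For continuous margins this conditional distribution equals $\Pi_n$. With ties the sets $D(r)$ overlap and the two can differ. For example, let $n=p=2$, let both margins be Bernoulli$(1/2)$, and suppose that $y_1=y_2$. Then $D(\Yn)$ is the whole space and $\Pi_n=\Pi$. Yet the observed ranks have probability $1/4+(\arcsin c_{12})^2/\pi^2$, so conditioning on them changes the prior. Some further argument is therefore needed for \eqref{eq:post}.

In our proof, Doob's theorem, the recovery of the margins and the estimation theory are all replaced by a binomial tail bound and one observation about nested sets. That part alone gives consistency of $P(C\in\cdot\mid R_n)$; see the remark closing Appendix A. The count of tie patterns serves only to control the overlap.

Several of the ideas are classical. Identifying a correlation from a $2\times2$ table is the tetrachoric method of \citet{pearson}. The use of exponential bounds to control a posterior goes back to \citet{schwartz}; see also \citet{bsw}. Playing a subexponential count against an exponential bound is familiar from the method of types \citep{csiszar}. The sublinear growth of the number of atoms seen in a sample, which we reprove, is a standard occupancy fact \citep{karlin}.

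\subsection{Posterior consistency}

Throughout we assume that no $F_j$ is a point mass. This makes precise the identifiability proviso that \citet{murray} place just before their theorem. It cannot be dropped: if $p=2$ and one variable is constant, then $\Pi_n=\Pi$ for all $n$. The margins are otherwise arbitrary. In particular, a margin may have both a continuous part and infinitely many atoms.

\begin{thm}
Suppose that $\Pi$ has a density with respect to a measure $\nu$ on $\mathcal C$, and that this density is positive $\nu$-almost everywhere. For $\nu$-almost every $C_0$, every neighborhood $\mathcal A$ of $C_0$ satisfies
\begin{equation}
\lim_{n\to\infty}\Pi_n(\mathcal A)=1\quad P_{C_0}\text{-almost surely}.\label{eq:cons}
\end{equation}
\end{thm}

Appendix A gives the proof, which shows that $1-\Pi_n(\mathcal A)$ in fact decays exponentially. Theorem 1 does not say which matrices are exceptional. The same estimates, with a change of measure given in Appendix B, largely answer that question.

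\begin{thm}
For any prior $\Pi$, \eqref{eq:cons} holds for every positive definite $C_0$ in the support of $\Pi$ and every neighborhood $\mathcal A$ of $C_0$.
\end{thm}

In the copula factor model of \citet{murray}, $C$ is the correlation matrix of $\Lambda\Lambda^{\top}+I$. It is positive definite and depends continuously on the loadings $\Lambda$. Hence the posterior for $C$ is consistent whenever the true loadings lie in the support of their prior.

\section{Discussion}

The proof never evaluates or approximates the extended rank likelihood. Normality of the copula is used in Theorem 1 only to ensure that finitely many quadrant probabilities determine the parameter. The treatment of ties uses only independent sampling and monotone links, so it is available for other copula families too. We have not addressed missing data, or the efficiency questions raised by \citet{murray} and \citet{hb}. The latter would require finer control of the overlap than the factor $e^{o(n)}$ that suffices here.

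\appendix

\section{Proof of Theorem 1}

We use two standard facts, due to \citet{hoeffding} and \citet{plackett}.

\begin{hoeffding}
If $B$ is binomial$(n,q)$ and $\eps>0$, then $\Pr(|B/n-q|>\eps)\le2e^{-2n\eps^2}$.
\end{hoeffding}

\begin{plackett}
The standard bivariate normal cdf at a fixed point $(a,b)\in\mathbb R^2$ is a continuous function of the correlation $\rho\in[-1,1]$. For $|\rho|<1$ its derivative in $\rho$ is the bivariate normal density at $(a,b)$. In particular it is strictly increasing in $\rho$.
\end{plackett}

\begin{proof}[Proof of Theorem 1]
Choose $t_j$ with $0<F_j(t_j)<1$ and put $a_j=\Phi^{-1}(F_j(t_j))$, so that $y_{ij}\le t_j$ exactly when $z_{ij}\le a_j$. For $C\in\mathcal C$ and $z\in\mathbb R^{n\times p}$ let
\[
q_{jk}(C)=P_C(z_{1j}\le a_j,\ z_{1k}\le a_k),\qquad I_j(z)=\{i\le n:z_{ij}\le a_j\}.
\]
Fix $\delta>0$, and let $\|\cdot\|$ denote the largest absolute entry of a matrix. For $j\ne k$, Plackett's formula shows that $q_{jk}$ is a function of $c_{jk}\in[-1,1]$ with a uniformly continuous inverse. So there is an $\eps>0$ such that, for all $C,C'\in\mathcal C$,
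\begin{equation}
\|q(C')-q(C)\|\le6\eps\quad\Longrightarrow\quad\|C'-C\|<\delta.\label{eq:ident}
\end{equation}
Call $(C,z)$ \emph{typical} if $|I_j(z)\cap I_k(z)|/n$ is within $\eps$ of $q_{jk}(C)$ for all $j,k$, including $j=k$. Let $E_n$ be the set of atypical pairs. By Hoeffding's inequality,
\begin{equation}
P_C\big((C,\Zn)\in E_n\big)\le2p^2e^{-2n\eps^2}\quad\text{for every }C.\label{eq:hoeff}
\end{equation}
Let $Q_r$ be the law of $(C,\Zn)$ under $P$ given the event $\Zn\in D(r)$. By \eqref{eq:incl}, $Q_{R_n}$ is $P$-almost surely well defined. Its first marginal is $\Pi_n$.

\medskip
\noindent\textbf{Step 1: Typical pairs have nearly the true correlations.}
Suppose that the true pair $(C,\Zn)$ is typical, and let $(C',z')$ be any typical pair with $z'\in D(\Yn)$. One of the sets $I_j(\Zn)$ and $I_j(z')$ contains the other. Otherwise there would be $i,h$ with
\[
y_{ij}\le t_j<y_{hj}\quad\text{and}\quad z'_{hj}\le a_j<z'_{ij},
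\]
contradicting $z'\in D(\Yn)$. Both sets have size within $n\eps$ of $n\Phi(a_j)$, so they differ in at most $2n\eps$ elements. Hence $I_j(\Zn)\cap I_k(\Zn)$ and $I_j(z')\cap I_k(z')$ differ in at most $4n\eps$ elements. Typicality now gives $\|q(C')-q(C)\|\le6\eps$, and so $\|C'-C\|<\delta$ by \eqref{eq:ident}.

By \eqref{eq:hoeff} and the Borel--Cantelli lemma, the true pair is almost surely typical for all large $n$. For those $n$ we have shown that
\begin{equation}
\Pi_n\{C':\|C'-C\|\ge\delta\}\le Q_{R_n}(E_n).\label{eq:reduce}
\end{equation}

\medskip
\noindent\textbf{Step 2: Atypical pairs have little posterior mass.}
Sort each column of a rank matrix $r$, and mark the first and last position of each block of two or more equal entries. Let $S(r)\subseteq\{1,\dots,n\}\times\{1,\dots,p\}$ be the set of marks. Pairing off the marks in each column in order recovers the blocks, and hence the sorted columns of $r$. If $z\in D(r)$, a permutation that sorts a column of $z$ also sorts that column of $r$. Thus $z$ and $S(r)$ together determine $r$. With $x=\eps^2/p$, the binomial theorem gives, for every $z$,
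\begin{equation}
\sum_{r:\,z\in D(r)}x^{|S(r)|}\le(1+x)^{np}\le e^{n\eps^2}.\label{eq:count}
\end{equation}
Put $W_n=x^{|S(R_n)|}Q_{R_n}(E_n)$. Sum over the $r$ with $P(R_n=r)>0$, and use in turn \eqref{eq:incl}, \eqref{eq:count} and \eqref{eq:hoeff}:
\begin{align*}
\mathbb E\,W_n&=\sum_r x^{|S(r)|}\,\frac{P(R_n=r)}{P(\Zn\in D(r))}\,P\big((C,\Zn)\in E_n,\ \Zn\in D(r)\big)\\
&\le\sum_r x^{|S(r)|}\,P\big((C,\Zn)\in E_n,\ \Zn\in D(r)\big)\\
&\le e^{n\eps^2}P\big((C,\Zn)\in E_n\big)\ \le\ 2p^2e^{-n\eps^2}.
\end{align*}
By Markov's inequality,
\begin{equation}
P\big(W_n>e^{-n\eps^2/2}\big)\le2p^2e^{-n\eps^2/2}.\label{eq:markov}
\end{equation}
So, by Borel--Cantelli, $P$-almost surely $W_n\le e^{-n\eps^2/2}$ for all large $n$.

To remove the weight $x^{|S(R_n)|}$, note that for any $C$ the $j$th column of the data is an iid sample from $F_j$. Almost surely, only atoms of $F_j$ are repeated in it. Given $\eta>0$, set aside finitely many atoms, say $m$, so that the others have total mass less than $\eta$. By the strong law, the column has at most $m+\eta n$ distinct repeated values for all large $n$. Each contributes two marks and $\eta$ is arbitrary, so $|S(R_n)|=o(n)$ almost surely. Therefore
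\begin{equation}
Q_{R_n}(E_n)=x^{-|S(R_n)|}W_n\le e^{-n\eps^2/2+o(n)}\quad P\text{-almost surely}.\label{eq:small}
\end{equation}

\medskip
Combine \eqref{eq:reduce} and \eqref{eq:small} for $\delta=1,\frac12,\frac13,\dots$. With $P$-probability one, the posterior mass outside each neighborhood of the true $C$ tends to zero exponentially fast. By Fubini's theorem this holds $P_{C_0}$-almost surely for $\Pi$-almost every $C_0$. Since the prior density is positive $\nu$-almost everywhere, every $\Pi$-null set is $\nu$-null.
\end{proof}

\noindent\emph{Remark.} For the conditional distribution $P(C\in\cdot\mid R_n)$ treated by Doob's theorem, Step 2 reduces to one line. Define $Q_r$ by conditioning on $R_n=r$ instead. Step 1 is unchanged, by \eqref{eq:incl}, and $\mathbb E\sum_nQ_{R_n}(E_n)=\sum_nP((C,\Zn)\in E_n)<\infty$ gives $Q_{R_n}(E_n)\to0$ almost surely. In particular, no counting is needed in Theorem 1 when the margins are continuous.

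\section{Proof of Theorem 2}

\begin{proof}
Keep the notation of Appendix A. The prior gives positive mass to the positive definite matrices and each $D(r)$ is open and nonempty, so every $Q_r$ is defined. Step 1 and the bound $|S(R_n)|=o(n)$ hold under $P_{C_0}$. It therefore suffices to show that the events $H_n=\{W_n>e^{-n\eps^2/2}\}$, which depend only on $\Zn$, have summable $P_{C_0}$-probabilities.

Let $\phi_C$ be the $N(0,C)$ density. For $C$ near $C_0$,
\[
\chi(C)=\int\frac{\phi_{C_0}^2}{\phi_C}=\frac{(\det C)^{1/2}}{\det C_0\,\det(2C_0^{-1}-C^{-1})^{1/2}}
\]
is finite and continuous, with $\chi(C_0)=1$. So $\chi\le e^{\eps^2/4}$ on an open neighborhood $U$ of $C_0$, and $\Pi(U)>0$. For $C\in U$ the Cauchy--Schwarz inequality gives $P_{C_0}(H_n)^2\le\chi(C)^nP_C(H_n)$. Integrating over $U$ and using \eqref{eq:markov},
\[
\Pi(U)\,P_{C_0}(H_n)^2\le e^{n\eps^2/4}P(H_n)\le2p^2e^{-n\eps^2/4}.
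\]
Hence $\sum_nP_{C_0}(H_n)<\infty$.
\end{proof}

\end{document}
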